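# A Short Proof of Near-optimal Regret in Repeated First-price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit repeated first-price auctions in which the highest other bid is *iid* from an unknown distribution and only the winning bid is announced. Using two different elimination algorithms, Han, Weissman and Zhou proved regret bounds of $O(\sqrt T\log^{2.5}T)$ for *iid* private values and $O(\sqrt T\log^{3}T)$ for values chosen by an oblivious adversary.

We give one short, self-contained proof of both theorems. The bidder pretends to have already seen about $\sqrt{T\log T}$ auctions without competition, and then bids greedily against her histogram. Her regret is $O(\sqrt T\log^{1.5}T)$, even when the values are chosen adaptively. The key step is to write the estimation noise as a mixture of martingales indexed by intervals.

## 1 Introduction

Much of online display advertising is now sold by first-price auction. The winner pays her own bid, so she must bid below her value to make a profit. How far below depends on the distribution of the highest other bid (HOB), which she has to learn. If the platform announces only the winning bid, she sees the HOB only in the auctions she loses. How much payoff must she give up in order to learn?

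Han, Weissman and Zhou [HWZ25] showed that the answer is $\sqrt T$ over $T$ auctions, up to logarithmic factors, with no regularity assumption on the HOB distribution or the private values. This paper proves their upper bound with a greedy policy and about a page of analysis.

### 1.1 Key Challenge

Following [HWZ25], cut the bid range into $K\approx\sqrt T$ cells. A round shows whether the HOB fell in a given cell whenever the bid lies below that cell. One can therefore estimate each cell's probability from its own sample, and add the estimates to get the probability of losing.

The difficulty is that the $K$ sample sizes depend on the data. The sum of the estimation errors is then not a martingale, and bounding the errors one at a time can lose a factor of $\sqrt K$. This obstacle is identified in [HWZ25, Section 4.1]. It is overcome there by distributing the rounds among about $\log_2 T$ levels, in the manner of [Aue02], so as to obtain conditional independence within each level. Every level has its own estimates, Bernstein confidence widths and elimination step. A separate held-out sample estimates the variances in the widths.

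### 1.2 Our Algorithm and Results

Two observations replace this construction.

1. *Adding a constant $\lambda$ to every sample size biases the estimated winning probability upward. The bias is large exactly where the variance is large, so it serves as a confidence bonus that never has to be computed.*
2. *The sample sizes are random, but they always increase with the position of the cell. The noise is therefore a mixture of unweighted sums over intervals of cells. There are only $O(K^2)$ intervals, and each gives a martingale.*

The first observation removes the confidence widths, the held-out sample and the exploration phase. The second removes the levels, the elimination and the need for conditional independence. The resulting bound, $O(\sqrt T\log^{1.5}T)$, is smaller than both bounds of [HWZ25], so stochastic values need no separate argument.

### 1.3 Related Work

The closest work is [HWZ25]. We take from it the cell-by-cell estimation ("interval splitting"), the rounding of bids, and the harmonic-sum count in Lemma 3. We reprove everything that we use. That paper also proves an $\Omega(\sqrt T)$ lower bound and develops a theory of partially ordered contextual bandits, neither of which we revisit.

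When the bidder learns only whether she won, the optimal regret has order $T^{2/3}$ up to logarithms [BGM+19]. With winning-bid feedback, [WYDK23] extends the partial-order method of [HWZ25] to budgets. The recent paper [WHH+26] carries interval splitting over to second-price auctions, and its analysis retains both the levels and the held-out sample. Concentration of the empirical distribution on short intervals is exploited in [ACG21], where the HOB is always observed. We know of no earlier proof for adversarial values that avoids the multi-level construction.

Our tools also have precedents. Greedy play from an optimistic start is a familiar device in reinforcement learning [SB18, Section 2.6]. Enlarging a denominator so that bias absorbs variance is the idea behind implicit exploration [KNVM14, Neu15]. Lemma 1 combines the exponential supermartingale behind Freedman's inequality [Fre75] with Abel summation, written as an integral over level sets. Its statement has the form of an offset bound, as in [LRS15]. Our contribution is to show that this combination resolves the dependence problem above.

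## 2 Problem Formulation and Main Results

### 2.1 Notation

Write $[K]=\{1,\dots,K\}$, and $\mathbb 1(A)$ for the indicator of $A$. Logarithms are natural. An *interval* of $[K]$ is a possibly empty set of consecutive integers. A vector $w\in[0,1]^K$ is *unimodal* if $\{j:w_j>u\}$ is an interval for every $u\in(0,1]$.

### 2.2 Problem Setup

Fix a horizon $T\ge2$. In round $t$ the bidder sees her value $v_t\in[0,1]$ and bids $b_t\in[0,1]$. With $m_t\in[0,1]$ denoting the HOB, she earns $(v_t-b_t)\mathbb 1(b_t\ge m_t)$ and observes $\max\{b_t,m_t\}$. Our only assumption is that, for one unknown and arbitrary CDF $G$,

$$
m_t\text{ has CDF }G\text{ and is independent of }\ \mathcal F_t:=\sigma(v_1,m_1,\dots,v_{t-1},m_{t-1},v_t). \tag{1}
$$

This covers both models of [HWZ25], in which the values are independent of the HOBs and are either *iid* or fixed in advance. It also allows $v_t$ to depend on the entire past.

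The expected reward and the regret of a policy $\pi$ are

$$
R(v,b)=(v-b)G(b),\qquad R_T(\pi;v)=\sum_{t=1}^T\Big(\sup_{b\in[0,1]}R(v_t,b)-R(v_t,b_t)\Big).
$$

### 2.3 Main Results

**Theorem 1 (Bidding with arbitrary private values).** *Under (1), the deterministic policy $\pi$ of Algorithm 1 satisfies*

$$
\mathbb E[R_T(\pi;v)]\le \sqrt T+4(1+\log T)\sqrt{T\log(9T)}.
$$

The right side is $O(\sqrt T\log^{1.5}T)$ with an absolute constant. Hence Theorem 1 implies both Theorem 1 (stochastic values) and Theorem 2 (adversarial values) of [HWZ25].

### 2.4 Organization

Section 3 describes the policy and proves Theorem 1. Section 4 gives two extensions. Appendix A contains the short proof of one standard inequality.

## 3 Learning in First-price Auctions with Arbitrary Private Values

### 3.1 Main Idea: Optimistic Counts and Monotone Sample Sizes

Set

$$
K=\lceil\sqrt T\rceil,\qquad L=\log(9T),\qquad \lambda=\sqrt{TL}.
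$$

The bidder uses the grid $x_i=i/K$, $0\le i\le K$, and we write her bid as $b_t=x_{i_t}$. For $j\in[K]$, the cell $I_j=(x_{j-1},x_j]$ has probability $p_j=G(x_j)-G(x_{j-1})$. Thus $G(x_i)=1-\sum_{j>i}p_j$.

Call cell $j$ *visible* in round $s$ if $i_s<j$. In that case $m_s\in I_j$ if and only if $\max\{b_s,m_s\}\in I_j$. So before round $t$ the bidder knows the counts

$$
n_{j,t}=\sum_{s<t}\mathbb 1(i_s<j),\qquad N_{j,t}=\sum_{s<t}\mathbb 1(i_s<j)\,\mathbb 1(m_s\in I_j).
$$

Whatever she has bid, $n_{1,t}\le\dots\le n_{K,t}$. She estimates $G$ by

$$
\widehat G_t(x_i)=1-\sum_{j>i}\frac{N_{j,t}}{\lambda+n_{j,t}}, \tag{2}
$$

as if there had been $\lambda$ extra rounds in which everyone bid zero. This estimate may be negative, which does no harm.

Let $D_{j,t}=N_{j,t}-n_{j,t}p_j$. The error of (2) splits into bias and noise:

$$
\widehat G_t(x_i)-G(x_i)=B_t(i)-\sum_{j>i}\frac{D_{j,t}}{\lambda+n_{j,t}},
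\qquad B_t(i):=\sum_{j>i}\frac{\lambda p_j}{\lambda+n_{j,t}}\ge0. \tag{3}
$$

We will show that the noise is at most half the bias plus a small remainder, and that the biases at the chosen bids have a small sum.

### 3.2 A Greedy Algorithm

> **Algorithm 1: Greedy Bidding with Optimistic Counts**
>
> For $t=1,\dots,T$:
>
> 1. Receive $v_t$.
> 2. Among the grid points $x_i\le v_t$, bid the one maximizing $(v_t-x_i)\widehat G_t(x_i)$. Break ties toward the smallest.
> 3. Observe $\max\{b_t,m_t\}$ and update the counts.

Each round takes $O(\sqrt T)$ arithmetic operations. The index $i_t$ is $\mathcal F_t$-measurable.

### 3.3 Analysis of the Greedy Policy

The first lemma holds for all unimodal weights at once, so it applies to weights that depend on the data.

**Lemma 1.** *For each $t\in[T]$ there is a random variable $Z_t\ge0$ with $\mathbb E[Z_t]\le1+L\log T$ such that, simultaneously for all unimodal $w\in[0,1]^K$,*

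$$
\Big|\sum_{j}w_jD_{j,t}\Big|\le\frac12\sum_j w_j^2\,n_{j,t}p_j+Z_t .
$$

*Proof.* For an interval $J\subseteq[K]$, put $D(J)=\sum_{j\in J}D_{j,t}$ and $V(J)=\sum_{j\in J}n_{j,t}p_j$. Define

$$
\zeta_t(u)=\max_{J}\big(|D(J)|-uV(J)\big),\qquad Z_t=\int_0^1\zeta_t(u)\,du,
$$

where the maximum is over intervals. The empty interval shows that $\zeta_t\ge0$.

Let $w$ be unimodal, and let $J_u=\{j:w_j>u\}$. Since $w_j=\int_0^1\mathbb 1(j\in J_u)\,du$ and $w_j^2/2=\int_0^1u\,\mathbb 1(j\in J_u)\,du$,

$$
\Big|\sum_jw_jD_{j,t}\Big|=\Big|\int_0^1D(J_u)\,du\Big|
\le\int_0^1\big(uV(J_u)+\zeta_t(u)\big)\,du
=\frac12\sum_jw_j^2\,n_{j,t}p_j+Z_t .
$$

It remains to bound $\mathbb E[Z_t]$. Fix an interval $J$, and let $Y_s$ be the indicator that $m_s$ falls in a cell of $J$ that is visible in round $s$. By (1),

$$
q_s:=\mathbb E[Y_s\mid\mathcal F_s]=\sum_{j\in J}\mathbb 1(i_s<j)\,p_j .
$$

The cells are disjoint, so $D(J)=\sum_{s<t}(Y_s-q_s)$ and $V(J)=\sum_{s<t}q_s$. In particular $|D(J)|\le T$, and hence $\zeta_t\le T$. The exponential moment bound for sums of indicators (Lemma 4) gives

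$$
\mathbb E\exp\big(\pm uD(J)-u^2V(J)\big)\le1\qquad\text{for each }u\in(0,1].
$$

There are $K(K+1)+2\le(K+1)^2\le9T$ choices of an interval and a sign. Bounding the maximum by the sum,

$$
\mathbb E\big[e^{u\zeta_t(u)}\big]\le9T. \tag{4}
$$

Jensen's inequality now gives $\mathbb E[\zeta_t(u)]\le L/u$. Therefore

$$
\mathbb E[Z_t]\le\int_0^{1/T}T\,du+\int_{1/T}^1\frac Lu\,du=1+L\log T. \qquad\blacksquare
$$

It follows that the estimate is optimistic up to $Z_t/\lambda$.

**Lemma 2.** *For all $t\in[T]$ and $0\le i\le K$,*

$$
-\frac{Z_t}{\lambda}\le\widehat G_t(x_i)-G(x_i)\le2B_t(i)+\frac{Z_t}{\lambda}.
$$

*Proof.* Take $w_j=\mathbb 1(j>i)\,\lambda/(\lambda+n_{j,t})\in[0,1]$. This vector vanishes for $j\le i$ and is non-increasing for $j>i$, so it is unimodal. Also $w_jn_{j,t}\le\lambda$ and $\sum_jw_jp_j=B_t(i)$. By Lemma 1, the noise term in (3) has absolute value

$$
\frac1\lambda\Big|\sum_jw_jD_{j,t}\Big|\le\frac12B_t(i)+\frac{Z_t}\lambda .
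$$

Both inequalities follow from (3). $\blacksquare$

A cell contributes to the bias at the chosen bid only when it is visible, and then its sample size grows. This bounds the total bias.

**Lemma 3.** *For every sequence of grid bids, $\sum_{t=1}^TB_t(i_t)\le\lambda(1+\log T)$.*

*Proof.* Along the rounds with $i_t<j$, the count $n_{j,t}$ takes the successive values $0,1,2,\dots$. Since $\lambda\ge1$ and $\sum_jp_j\le1$,

$$
\sum_{t=1}^TB_t(i_t)=\lambda\sum_{j}p_j\sum_{t:\,i_t<j}\frac1{\lambda+n_{j,t}}
\le\lambda\sum_{n=0}^{T-1}\frac1{1+n}\le\lambda(1+\log T).\qquad\blacksquare
$$

*Proof of Theorem 1.* Let $x\le v_t$ be any grid point. Both $v_t-x$ and $v_t-b_t$ lie in $[0,1]$. We apply in turn the lower bound of Lemma 2, the greedy rule, and the upper bound of Lemma 2:

$$
\begin{aligned}
R(v_t,x)&\le(v_t-x)\widehat G_t(x)+Z_t/\lambda\\
&\le(v_t-b_t)\widehat G_t(b_t)+Z_t/\lambda\\
&\le R(v_t,b_t)+2B_t(i_t)+2Z_t/\lambda .
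\end{aligned}
$$

The last expression also bounds $R(v_t,x)$ for every $x>v_t$, because then $R(v_t,x)\le0\le R(v_t,0)$. Finally, if a bid $b\le v_t$ is rounded up to the nearest grid point $x$, then

$$
R(v_t,b)\le(v_t-b)G(x)\le R(v_t,x)+1/K.
$$

So round $t$ has regret at most $1/K+2B_t(i_t)+2Z_t/\lambda$. Summing over $t$ and using Lemma 3,

$$
R_T(\pi;v)\le\sqrt T+2\lambda(1+\log T)+\frac2\lambda\sum_{t=1}^TZ_t. \tag{5}
$$

Since $L\ge1$, Lemma 1 gives $\mathbb E[Z_t]\le L(1+\log T)$. Hence

$$
\mathbb E[R_T(\pi;v)]\le\sqrt T+2(1+\log T)\Big(\lambda+\frac{TL}\lambda\Big)
=\sqrt T+4(1+\log T)\sqrt{TL}.\qquad\blacksquare
$$

## 4 Extensions and Discussions

### 4.1 Reversed One-sided Feedback

Suppose, as in [HWZ25, Section 5.1], that the bidder sees $m_t$ when she wins, and otherwise learns only that she lost. The bound of Theorem 1 remains achievable with an extra additive term $T_0=\lceil2\lambda\rceil$.

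Add the cell $I_0=\{0\}$, with $p_0=G(0)$. Call cell $j$ visible in round $s$ if $j\le i_s$, and define the counts accordingly. The proof of Lemma 1 applies to these $K+1$ cells, because visibility is still $\mathcal F_s$-measurable and $(K+2)^2\le9T$ for $T\ge2$.

The bidder bids $1$ in the first $\min\{T_0,T\}$ rounds, at a regret of at most $1$ each. Afterwards every $n_{j,t}$ is at least $2\lambda$, and she bids greedily against

$$
\widehat G_t(x_i)=\sum_{j\le i}\frac{N_{j,t}}{n_{j,t}-\lambda}.
$$

The counts $n_{j,t}$ are now non-increasing in $j$. So the weights $w_j=\mathbb 1(j\le i)\,\lambda/(n_{j,t}-\lambda)\in[0,1]$ are unimodal, and they satisfy $w_jn_{j,t}\le2\lambda$. With $B_t(i)=\sum_jw_jp_j$, Lemma 1 gives

$$
\big|\widehat G_t(x_i)-G(x_i)-B_t(i)\big|=\frac1\lambda\Big|\sum_jw_jD_{j,t}\Big|\le B_t(i)+\frac{Z_t}\lambda,
$$

which is the conclusion of Lemma 2. Along the rounds $t>T_0$ in which cell $j$ is visible, its denominators are at least $\lambda,\lambda+1,\dots$, so Lemma 3 holds for the sum over $t>T_0$. The proof of Theorem 1 then applies to these rounds.

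### 4.2 A High-probability Bound

Let $\delta\in(0,1)$ and $L_\delta=\log(9T/\delta)$, and run Algorithm 1 with $\lambda=\sqrt{TL_\delta}$. Then, with probability at least $1-\delta$,

$$
R_T(\pi;v)\le\sqrt T+4(1+\log T)\sqrt{TL_\delta}.
$$

Indeed, (4) and (5) hold for every $\lambda\ge1$. Put

$$
W=\frac1T\sum_{t=1}^T\int_{1/T}^1u\,\zeta_t(u)\,\frac{du}{u\log T}.
$$

This is an average of the variables $u\zeta_t(u)$ under a probability measure, so (4) and Jensen's inequality give $\mathbb E[e^W]\le9T$. By Markov's inequality, $W\le L_\delta$ with probability at least $1-\delta$. Since $\zeta_t\le T$, we have $\sum_tZ_t\le T(1+W\log T)$. Substituting this in (5) proves the claim.

### 4.3 Concluding Remarks and Open Problems

Adaptive censoring costs only logarithmic factors here because it keeps the sample sizes in order. If the level sets in Lemma 1 were arbitrary subsets of $[K]$, the same argument would pay $K$ in place of $\log K$.

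A factor of $\log^{1.5}T$ still separates Theorem 1 from the $\Omega(\sqrt T)$ lower bound, and we do not know whether any logarithm is necessary. It would also be interesting to see whether Lemma 1 simplifies models in which the values must be learned too, such as that of [WHH+26].

## Appendix A: Auxiliary Lemma

The following inequality is standard; compare [Fre75].

**Lemma 4.** *Let $(\mathcal F_s)$ be a filtration, let $Y_s\in\{0,1\}$ be $\mathcal F_{s+1}$-measurable, and let $q_s=\mathbb E[Y_s\mid\mathcal F_s]$. For every $t$ and every constant $a\in[-1,1]$,*

$$
\mathbb E\exp\Big(a\sum_{s<t}(Y_s-q_s)-a^2\sum_{s<t}q_s\Big)\le1 .
$$

*Proof.* Since $e^a-1\le a+a^2$ on $[-1,1]$,

$$
\mathbb E[e^{aY_s}\mid\mathcal F_s]=1+q_s(e^a-1)\le e^{(a+a^2)q_s}.
$$

Apply this successively for $s=t-1,\dots,1$, using the tower property. $\blacksquare$

## References

[ACG21] J. Achddou, O. Cappé and A. Garivier. Fast rate learning in stochastic first price bidding. *ACML*, 2021. arXiv:2107.01835.

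[Aue02] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

[BGM+19] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019. arXiv:1809.09582.

[Fre75] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

[HWZ25] Y. Han, T. Weissman and Z. Zhou. Optimal no-regret learning in repeated first-price auctions. *Operations Research*, 73(1):209–238, 2025. Section and theorem numbers refer to arXiv:2003.09795.

[KNVM14] T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

[LRS15] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[Neu15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

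[SB18] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. Second edition, MIT Press, 2018.

[WHH+26] Y. Wen, Z. Hu, Y. Han, Y. Yao and Z. Zhou. The (marginal) value of a search ad: An online causal framework for repeated second-price auctions. arXiv:2605.01756, 2026.

[WYDK23] Q. Wang, Z. Yang, X. Deng and Y. Kong. Learning to bid in repeated first-price auctions with budgets. *ICML*, 2023. arXiv:2304.13477.
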